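# On the average and smoothed conditioning of matrix pencils and matrix polynomials within their bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle consists of the complex matrix polynomials of a given size and grade that share their eigenstructure, apart from the values of the eigenvalues. Restricting perturbations to a bundle makes the computation of multiple eigenvalues and of singular structure well posed. We prove that, in every nonzero bundle, it also makes it well conditioned for most inputs. The input has a Gaussian density with respect to the volume of the bundle, and condition numbers refer to perturbations inside the bundle. The mean square condition numbers of the eigenvalues and of the staircase subspaces are then bounded by a polynomial in the size and the grade that does not depend on the bundle. For regular bundles with one Jordan block per eigenvalue, we find the exact mean for each eigenvalue. Polynomial bounds persist, with a factor $\sigma^{-2}\log(2/\sigma)$, for Gaussians of width $\sigma\le1$ centered at any point of norm at most $1$ in the closure of the bundle. Finally, with high probability, every path in the closure from the input to the boundary of the bundle must leave a ball of inverse polynomial radius.

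## 1. Introduction

An $m\times n$ complex matrix polynomial of grade $d\ge1$ is an expression
$$P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_i\in\mathbb C^{m\times n},$$
in which any coefficient may vanish. It is a *pencil* if $d=1$. Its *eigenstructure* is formed by its eigenvalues, their partial multiplicities, and its left and right minimal indices. The polynomials that share an eigenstructure, except for the values of the distinct eigenvalues, form a *bundle*.

Bundles matter in computation because the eigenstructure is unstable. A defective eigenvalue moves like a fractional power of the perturbation, and the eigenvalues of a singular pencil are not even continuous. The usual remedy is to select a bundle and compute the eigenstructure of a nearby member of it. To first order, the error is then governed by a derivative along the bundle. The remedy is useful only if this derivative is typically of moderate size. That is not evident, since the derivative can blow up at the boundary, and bundle closures are singular varieties whose degree can be exponential in the size.

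The closest earlier work is the following.

- The dimensions and closure relations of bundles were studied in [9, 13, 14] for pencils and in [11] for polynomials, largely in connection with the staircase algorithm [10, 20]. De Terán, Dopico, Koval and Pagacz [7] proved that the boundary of a bundle is a finite union of bundles of smaller dimension. They also expressed the codimension in terms of Weyr characteristics. Their paper is our starting point.
- Kahan [17] observed that multiple roots are well behaved under perturbations that preserve the multiplicities. Zeng and Li [23] developed this idea for the Jordan form. They proved that the staircase equations have a Jacobian of full column rank, so that the corresponding condition number is finite.
- Armentano and Beltrán [1] computed the mean square eigenvalue condition number of Gaussian square matrix polynomials. This is the generic bundle, in which all eigenvalues are simple. The smoothed bounds for matrices in [2] also concern the generic bundle. Lotz and Noferini [18] treat simple eigenvalues of a fixed singular polynomial under a random perturbation.
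- Condition numbers given by an inverse distance to a variety were analyzed through volumes of tubes in [5, 8]. Beltrán and Pardo [3] allow the input itself to lie on a variety. These estimates involve the degrees of the varieties.

We know of no earlier polynomial bound that is valid for all bundles. To state ours, put $\nu=d(m+n)$ and let $C$ denote an absolute constant. Let $\mathcal B\ne\{0\}$ be any bundle, of normal rank $\rho$, with $p$ distinct eigenvalues $\mu_j$ of algebraic multiplicities $a_j$. Draw $P\in\mathcal B$ with density proportional to $\exp(-\|P-Q\|^2/\sigma^2)$ with respect to the volume of $\mathcal B$. Let $\kappa$ be the absolute condition number for perturbations within $\mathcal B$, with eigenvalues measured in the chordal metric. We prove three results.

- **Average conditioning** (Theorem 4.3). If $Q=0$ and $\sigma=1$, then
$$\sum_{j=1}^p a_j\,\mathbb E\,\kappa(\mu_j)^2\le\rho .$$
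If $\mathcal B$ is regular and has one Jordan block per eigenvalue, then $\mathbb E\,\kappa(\mu_j)^2=n/(pa_j)$. The generic case of this formula is [1, Th. 1.1].
- **Smoothed conditioning** (Theorem 4.4). If $Q\in\overline{\mathcal B}$, $\|Q\|\le1$ and $0<\sigma\le1$, then $\mathbb E\,\kappa^2\le\nu^C\sigma^{-2}\log(2/\sigma)$ for every eigenvalue and every staircase subspace. The theorem covers all rational functions of $P$ and its eigenvalues, with a bound that depends on their degree. This includes the spaces of Jordan chains and of polynomial null vectors.
- **Finite perturbations** (Theorem 4.7). For the same $Q$ and $\sigma$, and $0<\theta\le1$, put $K=(\nu/\sigma\theta)^C$. With probability at least $1-\theta$, the connected component of $P$ in $\{P'\in\overline{\mathcal B}:\|P'-P\|<1/K\}$ does not meet the boundary of $\mathcal B$. On this component, eigenvalues and staircase subspaces differ from those of $P$ by at most $K\|P'-P\|$.

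The last result is a quantitative counterpart of the dimension inequality in [7]. It concerns one connected component, so it does not bound the distance to the boundary in the ambient space. Throughout, the bundle is given. We do not address how to identify it from noisy data.

The proofs rest on the fact that a squared condition number is dominated by the Laplacian of a plurisubharmonic function. Integration by parts bounds its mean by the mean of a logarithm. Estimates that lose exponential factors are therefore enough to give polynomial bounds.

Section 2 fixes the notation. Section 3 constructs a polynomial parametrization of each bundle from its Weyr characteristics and derives the exponential estimates. Section 4 contains the main results, and Section 5 lists some open questions.

## 2. Basic notions and notation

The letter $C$ denotes a positive absolute constant that may change between occurrences. Since $\nu\ge2$, numerical factors can be absorbed into $\nu^C$. Norms are Euclidean or Frobenius norms. In particular, $\|P\|^2=\sum\|A_i\|^2$ on the space $\mathrm{POL}$ of $m\times n$ polynomials of grade $d$.

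We write $z=(\alpha,\beta)$ for homogeneous coordinates of $\mu=\alpha/\beta\in\overline{\mathbb C}$, and put
$$P(z)=\sum_i\alpha^i\beta^{d-i}A_i,\qquad z\wedge z'=\alpha\beta'-\alpha'\beta .$$
The chordal distance is $\chi(\mu,\mu')=|z\wedge z'|$ for unit vectors $z,z'$. Projective spaces carry the Fubini–Study metric. On $\overline{\mathbb C}$ it is $|d\mu|/(1+|\mu|^2)$, with total area $\pi$. Subspaces are regarded as points of a projective space through their Plücker coordinates.

The companion pencil of $P$ is
$$\mathcal C_P=\begin{bmatrix}M_P\\N\end{bmatrix},\qquad M_P=[\lambda A_d+A_{d-1},\,A_{d-2},\dots,A_0],\qquad N=\lambda[0\;\;I]-[I\;\;0],$$
where $I=I_{(d-1)n}$. Its size $m'\times n'$ satisfies $m',n'\le\nu$. It has the eigenvalues, partial multiplicities and left minimal indices of $P$. Its right minimal indices are those of $P$ increased by $d-1$.

As in [7], $r_i$ and $\ell_i$ count the right and left minimal indices that are at least $i$, and $W_i(\mu)$ counts the partial multiplicities at $\mu$ that are at least $i$. These lists are the *Weyr characteristics*. The *orbit* $\mathcal O(P)$ consists of the polynomials with exactly the eigenstructure of $P$. For an $m'\times n'$ pencil $L$, [7, Prop. 3.1] gives
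$$\operatorname{codim}\mathcal O(L)=\ell_0n'+r_0m'-\sum_{i\ge0}r_ir_{i+1}-\sum_{i\ge0}\ell_i\ell_{i+1}+\sum_\mu\sum_{i\ge1}W_i(\mu)^2. \tag{2.1}$$
The orbits of $P$ and $\mathcal C_P$ have the same codimension, and so do their bundles [7, 11]. By [7, Th. 4.7 and Lemma 2.3], every bundle $\mathcal B$ is open in its closure, and $\overline{\mathcal B}\setminus\mathcal B$ has smaller dimension than $\mathcal B$.

Fix a bundle $\mathcal B\neq\{0\}$ of dimension $D$ and normal rank $\rho$. Order the Weyr characteristics of its eigenvalues as $W^{(1)},\dots,W^{(p)}$, where $p\ge0$, and put $a_j=\sum_iW_i^{(j)}$. We have $p,\rho\le\nu$ and $2\le D\le\nu^2$.

The *labelled bundle* $\widehat{\mathcal B}$ is the set of pairs $(P,\mu)$ with $P\in\mathcal B$ and $\mu=(\mu_1,\dots,\mu_p)$, where the $\mu_j$ are the distinct eigenvalues of $P$ and $W(\mu_j)=W^{(j)}$. All members of $\mathcal B$ have the same finite number of labellings. The subset $\widehat{\mathcal B}_0$ on which all $\mu_j$ are finite is dense, as a small rotation of $z$ shows.

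Let $\mathcal X$ be the closure of $\widehat{\mathcal B}$ in $\mathrm{POL}\times\overline{\mathbb C}^p$. Proposition 3.3 shows that it is an irreducible variety. Choose a dense, smooth, Zariski open set $\Omega\subset\mathcal X$, contained in $\widehat{\mathcal B}_0$ and invariant under scaling of $P$, on which $(P,\mu)\mapsto P$ is an immersion. We give $\Omega$ the metric pulled back from $\mathrm{POL}$. The choice of $\Omega$ affects only a set of measure zero.

**Definition 2.1.** The *Gaussian distribution on $\mathcal B$* with center $Q\in\overline{\mathcal B}$ and width $\sigma>0$ is the probability measure on $\Omega$ with density proportional to
$$w=\exp(-\|P-Q\|^2/\sigma^2).$$
If $\psi$ is a holomorphic map from an open subset of $\Omega$ to a projective space, its *condition number* $\kappa(\psi)$ is the Frobenius norm of its derivative.

For an eigenvalue, this is the usual operator norm. In general it is an upper bound for the operator norm.

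**Definition 2.2.** A vector $F(P,\mu)$ of polynomials has *type* $(\delta;e_1,\dots,e_p)$ if its degree is at most $\delta$ in the entries of $P$ and at most $e_j$ in $\mu_j$. It has *degree at most $\delta$* if it has type $(\delta;\delta,\dots,\delta)$ with $\delta\ge1$. We always assume $F\not\equiv0$ on $\Omega$, and use the same terms for the rational map $\psi=[F]$.

Homogenize $F$ to degree $e_j$ in $z_j$, and let $|F|$ be its norm at unit vectors $z_j$. Then $|F|^2$ is smooth on $\mathrm{POL}\times\overline{\mathbb C}^p$. Let $\Delta=\sum_k\partial^2/\partial x_k\partial\bar x_k$, computed in holomorphic coordinates on $\Omega$ that are orthonormal at the given point. Then
$$\kappa([F])^2=\Delta\log\|F\|^2,\qquad\kappa(\mu_j)^2=\Delta\log(1+|\mu_j|^2). \tag{2.2}$$

If a matrix of generic rank $k$ has entries of type $(\delta;e)$, then its kernel and its column space have type $(k\delta;ke)$, by Cramer's rule. Conversely, a subspace has a basis and a system of equations whose nonzero entries are Plücker coordinates, up to sign. Hence a bounded number of sums, intersections, images and preimages, in spaces of dimension at most $\nu^C$, multiplies the largest degree involved by at most $\nu^C$.

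Two examples, in which $x$ is a vector polynomial, are
$$\mathcal N_k=\{x:\deg x\le k,\ Px=0\},\qquad \mathcal J_k(\mu_j)=\{x:\deg x<k,\ Px\equiv0 \bmod(\lambda-\mu_j)^k\}.$$
The spaces $\mathcal N_k$ determine the right minimal bases, and the spaces $\mathcal J_k(\mu_j)$ determine the Jordan chains. They are kernels of matrices with $n(k+1)$ and $nk$ columns, respectively. The entries are linear forms in $P$, and in the second case have degree at most $d+k-1$ in $\mu_j$. The local Smith form gives
$$\dim\mathcal J_k(\mu_j)=k(n-\rho)+W_1(\mu_j)+\cdots+W_k(\mu_j). \tag{2.3}$$

We use three classical facts about an irreducible affine variety $\mathcal Y$ of dimension $k$. First, Stokes' theorem holds on $\mathcal Y$, as on any complex analytic set, for smooth ambient forms of compact support [6]. Second, with $\omega_k=\pi^k/k!$,
$$\omega_kR^{2k}\le\operatorname{vol}(\mathcal Y\cap \mathrm{Ball}(y,R))\le(\deg\mathcal Y)\,\omega_kR^{2k}. \tag{2.4}$$
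The lower bound requires $y\in\mathcal Y$, and the upper bound holds for every $y$ [6]. Integration gives, for $y\in\mathcal Y$,
$$(\pi\sigma^2)^k\le\int_{\mathcal Y}e^{-\|x-y\|^2/\sigma^2}\le(\deg\mathcal Y)(\pi\sigma^2)^k, \tag{2.5}$$
with equality on the right if $\mathcal Y$ is a cone and $y=0$. Third, if a polynomial map of degree at most $g$ sends $\mathcal Y$ densely into a variety of dimension $j$, then that variety has degree at most $g^j\deg\mathcal Y$. This follows from Bézout's inequality [16].

## 3. A parametrization of bundles in terms of Weyr characteristics

In this section $r$, $\ell$ and $W^{(j)}$ are the Weyr characteristics of $\mathcal C_P$ for $P\in\mathcal B$. Let $\widehat{\mathcal L}$ be the corresponding labelled bundle of $m'\times n'$ pencils, restricted to finite eigenvalues. Put $\mu_0=\infty$ and $z_0=(1,0)$.

Consider block upper triangular pencils whose diagonal blocks come in the following $p+2$ groups, each with a *node* in $\overline{\mathbb C}$:

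- the right group, with sizes $r_1\times r_0,\ r_2\times r_1,\dots$ and node $\mu_0$;
- for $j=1,\dots,p$, a group of square blocks with sizes $W^{(j)}_1,W^{(j)}_2,\dots$ and node $\mu_j$;
- the left group, with sizes $\dots,\ \ell_1\times\ell_2,\ \ell_0\times\ell_1$ and node $\mu_0$.

Only blocks of size $0\times0$ are omitted. Such a pencil $T$ is a *staircase pencil* if each diagonal block vanishes at its node. Thus $T_{ii}=(\beta\lambda-\alpha)S_i$, where the unit vector $z=(\alpha,\beta)$ represents the node. The *pivots* of $T$ are the matrices $S_i$, together with the matrices $T_{i-1,i}(z)$ for consecutive blocks in the same group.

The staircase theorem [20] (see also [10]) says the following. *For distinct finite $\mu_1,\dots,\mu_p$, we have $(L,\mu)\in\widehat{\mathcal L}$ if and only if $L=GTH$, where $G,H$ are unitary and $T$ is a staircase pencil whose pivots have full rank.* The *staircase subspaces* $U_i$ and $V_i$ are spanned by the first $i$ block columns of $H^{-1}$ and $G$, respectively.

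**Lemma 3.1.** *The subspaces $U_i,V_i$ are determined by $(L,\mu)\in\widehat{\mathcal L}$ and are equivariant under strict equivalence. They are continuous on $\widehat{\mathcal L}$ and holomorphic in holomorphic families. For $L=\mathcal C_P$, they are rational maps of degree at most $\nu^C$.*

*Proof.* Write $L=L_0+\lambda L_1$. If block $i$ has node $z$ and is not in the left group, then
$$U_i=L(z)^{-1}V_{i-1},\qquad V_i=L_0U_i+L_1U_i, \tag{3.1}$$
where $V_0=0$ and the inverse denotes a preimage.

The second identity holds because $S_1,\dots,S_i$ have full row rank. For the first, we need the part of $T(z)$ in block rows $\ge i$ and block columns $>i$ to be injective. Within the group of $i$, this follows from the full column rank of the superdiagonal pivots. The later eigenvalue groups are invertible at $z$, and the left group is injective at every point.

The subspaces of the left group are obtained by applying (3.1) to the right group of $L^\top$ and taking annihilators. All dimensions are constant on $\widehat{\mathcal L}$, so everything but the degree bound follows.

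Generically no $\mu_j$ is zero, and then $V_i=L_0U_i$ in (3.1). Hence $U_i$ consists of the last components of the solutions of
$$L(z^{(1)})u_1=0,\qquad L(z^{(k)})u_k=L_0u_{k-1}\quad(2\le k\le i),$$
where the node $z^{(k)}$ of block $k$ is written as $(1,0)$ or $(\mu_j,1)$. This system has size at most $\nu^C$ and entries of degree at most $1$. Cramer's rule completes the proof. $\square$

A small perturbation of a companion pencil is strictly equivalent to a companion pencil [12, 21]. We need an algebraic version of this fact.

**Lemma 3.2.** *There are a Zariski open set $\mathcal U$ of $m'\times n'$ pencils, containing all companion pencils, and rational maps $G,H,\varphi$ without poles on $\mathcal U$, such that $G,H$ are invertible and*
$$L=G(L)\,\mathcal C_{\varphi(L)}\,H(L)^{-1}\qquad(L\in\mathcal U).$$
*They have the following properties.*

(a) *At $L=\mathcal C_P$ we have $G=I$, $H=I$ and $\varphi=P$, and their derivatives have norm at most $\nu^C(1+\|P\|)$.*

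(b) *There is a polynomial $q$, nonzero on $\mathcal U$ and equal to $1$ on companion pencils, such that $q\varphi$ is a polynomial map of degree at most $\nu^C$ and $\|(q\varphi)(L)\|\le(2+\|L\|)^{\nu^C}$.*

*Proof.* The case $d=1$ is trivial, so let $d>1$. The pencil $N$ has $n$ right minimal indices equal to $d-1$ and no other structure. By (2.1) its orbit has codimension zero. Therefore $(X,Y)\mapsto NY-XN$ maps pairs of constant matrices onto all pencils of the size of $N$.

In the standard bases, each row of this map has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such a matrix is totally unimodular [19]. Choose columns that form an invertible square submatrix. Its order is at most $2\nu^2$, its determinant is $\pm1$, and its inverse has entries $0,\pm1$. From now on, only the corresponding entries of $(X,Y)$ may be nonzero.

For $L=\left[\begin{smallmatrix}M\\N'\end{smallmatrix}\right]$, solve the square linear system
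$$N'Y-XN=N-N',\qquad\text{that is,}\qquad N'(I+Y)=(I+X)N .$$
Let $q$ be its determinant, with the sign chosen so that $q=1$ when $N'=N$. Let $\mathcal U$ be the set on which $q\neq0$ and both $I+X$ and $I+Y$ are invertible.

Let $Z$ consist of the last $(d-1)n$ columns of the coefficient of $\lambda$ in $M(I+Y)$. Then $M(I+Y)-ZN=M_{\varphi(L)}$ for a unique $\varphi(L)\in\mathrm{POL}$, and
$$L(I+Y)=\begin{bmatrix}I&Z\\0&I+X\end{bmatrix}\mathcal C_{\varphi(L)}.$$
This defines $G$ and $H$. Part (a) follows from the bound on the inverse of the chosen submatrix. Part (b) follows from Cramer's rule and Hadamard's inequality. $\square$

**Proposition 3.3.** *There is a polynomial map $y\mapsto(\Phi(y),z_1(y),\dots,z_p(y))$ from a complex Euclidean space to $\mathrm{POL}\times(\mathbb C^2)^p$ with the following properties.*

(a) *The $z_j$ are linear, $\Phi$ has degree $k\le\nu^C$, and $\|\Phi(y)\|\le(2+\|y\|)^{\nu^C}$.*

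(b) *The map $y\mapsto(\Phi(y),[z_1],\dots,[z_p])$ sends a dense Zariski open set onto $\widehat{\mathcal B}_0$.*

(c) *Every $(P,\mu)\in\widehat{\mathcal B}_0$ has a preimage with $\|z_j\|=1$ and $\|y\|\le\nu^C(1+\|P\|)$.*

*In particular, $\mathcal X$ and $\overline{\mathcal B}$ are irreducible varieties, and $\deg\overline{\mathcal B}\le k^D$.*

*Proof.* Let $y$ consist of two square matrices $G,H$, the vectors $z_1,\dots,z_p$, the matrices $S_i$, and the blocks of $T$ above the diagonal, with no normalization. Put $\Phi(y)=(q\varphi)(GTH)$. Since $GTH$ has degree at most $4$ in $y$, (a) follows from Lemma 3.2.

Consider the Zariski open set on which $G,H$ are invertible, $\mu_0,\dots,\mu_p$ are defined and distinct, the pivots have full rank, and $GTH\in\mathcal U$. By the staircase theorem and Lemma 3.2, it is mapped into $\widehat{\mathcal B}_0$. Conversely, a unitary staircase decomposition of $\mathcal C_P$ gives a point of this set with $\Phi(y)=P$ and the bounds in (c). $\square$

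We now show that a polynomial cannot be extremely small on much of a bundle. Inequalities of this kind are known on general varieties, with constants that depend on the variety (see [4]). Here we need constants that are uniform over all bundles.

**Proposition 3.4.** *Let $Q\in\overline{\mathcal B}$, $\|Q\|\le1$ and $0<\sigma\le1$. Then*
$$\operatorname{Prob}\{\|P-Q\|>\nu^C\sigma\sqrt s\}\le e^{-s}\qquad(s\ge1). \tag{3.2}$$
*Let $F$ have degree at most $\delta$, and suppose that the maximum of $|F|$ on $\mathcal X\cap\{\|P\|\le1\}$ is $1$. Then $|F|^2\le(1+\|P\|^2)^\delta$ on $\mathcal X$, and*
$$\mathbb E\log^+\frac1{|F|}\le\nu^C\delta\log\frac{2\delta}\sigma . \tag{3.3}$$

*Proof.* By (2.5), $\mathbb E\exp(\|P-Q\|^2/2\sigma^2)\le(2k)^D$. Markov's inequality gives (3.2).

For $\|P\|=1$, the polynomial $\tau\mapsto F(\tau P,z)$, with unit $z_j$, has norm at most $1$ on the unit disc. Its norm is therefore at most $|\tau|^\delta$ outside the disc. This gives the upper bound for $|F|$. We prove (3.3) in three steps.

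**Step 1: an exceptional variety.** Choose $(P_1,\mu^1)\in\widehat{\mathcal B}_0$ with $\|P_1\|\le1$, and a unit vector $c$, such that $f=c^*F$ satisfies $|f(P_1,\mu^1)|\ge1/2$. Using the homogenized form of $f$, put $h(y)=f(\Phi(y),z(y))$. This is a nonzero polynomial of degree at most $k_1=\delta(k+p)$.

Let $\mathcal Y\subset\overline{\mathcal B}$ be the closure of $\Phi(\{h=0\})$. We claim that $\dim\mathcal Y<D$. If $h(y)=0$ and all $z_j(y)\ne0$, then $\Phi(y)$ lies in the projection of the proper subvariety $\mathcal X\cap\{f=0\}$.

Suppose instead that $z_j(y)=0$. By density, the matrix $\Phi(y')(z_j(y'))$ has rank less than $\rho$ for every $y'$. Replace the coordinate $z_j$ of $y$ by $\tau z$ and let $\tau\to0$. It follows that $\Phi(y)(z)$ has rank less than $\rho$ for every $z$. Hence $\Phi(y)\in\overline{\mathcal B}\setminus\mathcal B$, and the claim is proved.

By Bézout's inequality, the degrees of the components of $\mathcal Y$ add up to at most $k_1k^D$.

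**Step 2: small values occur only near $\mathcal Y$.** Let $R\ge1$, $0<\varepsilon\le1$, and $(P,\mu)\in\widehat{\mathcal B}_0$ with $\|P\|\le R$. Take preimages $y,y_1$ of $(P,\mu)$ and $(P_1,\mu^1)$ as in Proposition 3.3(c). Put $y(\tau)=y+\tau(y_1-y)$. For $|\tau|\le1$,
$$\|\Phi(y(\tau))\|\le M:=(2R)^{\nu^C},$$
so the Schwarz lemma gives $\|\Phi(y(\tau))-P\|\le2M|\tau|$.

If $\operatorname{dist}(P,\mathcal Y)>\varepsilon$, then every root $\tau_i$ of $h(y(\tau))$ satisfies $|\tau_i|>\varepsilon/2M$. Consequently
$$\frac12\le|h(y_1)|=|h(y)|\prod_i|1-\tau_i^{-1}|\le|F(P,\mu)|\,(4M/\varepsilon)^{k_1}. \tag{3.4}$$

**Step 3: the probability of being near $\mathcal Y$.** In each component $\mathcal Y_i$, take a maximal $\varepsilon$-separated subset of $\mathcal Y_i\cap\mathrm{Ball}(0,R+1)$. The balls of radius $\varepsilon/2$ about its points are disjoint and lie in $\mathrm{Ball}(0,3R)$. By (2.4), there are at most $(\deg\mathcal Y_i)(6R/\varepsilon)^{2D-2}$ such points.

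The balls of radius $2\varepsilon$ about these points cover the part of $\mathrm{Ball}(0,R)$ within $\varepsilon$ of $\mathcal Y_i$. Applying (2.4) and (2.5) to $\overline{\mathcal B}$ gives
$$\operatorname{Prob}\{\|P\|\le R,\ \operatorname{dist}(P,\mathcal Y)\le\varepsilon\}\le k_1(12kR/\sigma)^{2D}\varepsilon^2 .$$
For $s\ge1$, take $R=\nu^C\sqrt s$ and choose $\varepsilon$ so that the right side equals $e^{-s}$. Then (3.2) and (3.4) yield
$$\operatorname{Prob}\Big\{\log\frac1{|F|}>s\,\nu^C\delta\log\frac{2\delta}\sigma\Big\}\le2e^{-s}.$$
Integration over $s$ proves (3.3). $\square$

## 4. Main results

### 4.1. Average and smoothed condition numbers

We treat two settings together, and define a bound $b(\delta)$ in each.

- In the *centered setting*, $Q=0$ and $\sigma=1$. We require $F$ to be homogeneous of degree $\delta$ in $P$, and put $b(\delta)=\delta$.
- In the *smoothed setting*, $Q\in\overline{\mathcal B}$, $\|Q\|\le1$ and $0<\sigma\le1$. We require $F$ to have degree at most $\delta$, and put $b(\delta)=\nu^C\delta\sigma^{-2}\log(2\delta/\sigma)$.

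**Lemma 4.1.** *In either setting, let $F$ have type $(\delta;e_1,\dots,e_p)$, and assume that $\mathbb E\,\kappa(\mu_j)^2<\infty$ whenever $e_j>0$. Then*
$$\mathbb E\,\Delta\log(|F|^2+\eta)\le b(\delta)\qquad\text{for every }\eta>0 .$$

*Proof.* Put $v=\log(|F|^2+\eta)$. The function
$$v+\sum_je_j\log(1+|\mu_j|^2)=\log\Big(\|F\|^2+\eta\prod_j(1+|\mu_j|^2)^{e_j}\Big)$$
is the logarithm of a sum of squared moduli of holomorphic functions. It is plurisubharmonic, so
$$\Delta v+\sum_je_j\kappa(\mu_j)^2\ge0. \tag{4.1}$$

Let $\omega$ be the Euclidean Kähler form of $\mathrm{POL}$. On $\Omega$, the measure $\Delta v\,d\mathrm{vol}$ is the restriction of the smooth ambient form $\frac i2\partial\bar\partial v\wedge\omega^{D-1}/(D-1)!$. Stokes' theorem on $\mathcal X$ therefore gives
$$\int_\Omega\phi\,\Delta v=\int_\Omega v\,\Delta\phi$$
for every smooth compactly supported function $\phi$ of $P$. In particular, the boundary of the bundle contributes no term.

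Take $\phi$ to be $w$ times radial cutoffs that increase to $1$ and have uniformly bounded first and second derivatives. The right side converges by (2.4), since $v$ has logarithmic growth. The left side converges by (4.1) and monotone convergence. Thus $\Delta v$ is integrable, and
$$\mathbb E\,\Delta v=\mathbb E\Big[v\,\frac{\Delta w}w\Big],\qquad\frac{\Delta w}w=\frac{\|\Pi(P-Q)\|^2}{\sigma^4}-\frac D{\sigma^2}, \tag{4.2}$$
where $\Pi$ is the orthogonal projection onto the tangent space.

**Case 1: the centered setting.** Since $\Omega$ is invariant under scaling, $\Pi P=P$. The variable $t=\|P\|^2$ has density proportional to $t^{D-1}e^{-t}$ and is independent of $(P/\|P\|,\mu)$. Along each ray, $v=\log(ct^\delta+\eta)$ with $c\ge0$. Integration by parts in $t$ gives
$$\mathbb E[v(t-D)]=\mathbb E[t\,\partial_tv]\le\delta .$$

**Case 2: the smoothed setting.** Rescaling $F$ only changes $\eta$ and adds a constant to $v$. We may therefore normalize $F$ as in Proposition 3.4. Then
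$$\tilde v=v-\log(1+\eta)-\delta\log(1+\|P\|^2)$$
satisfies
$$0\le-\tilde v\le2\log^+(1/|F|)+\delta\log(1+\|P\|^2).$$
We have $0\le\Delta\log(1+\|P\|^2)\le D$, so (4.2) also holds for $\tilde v$. Since $\Delta w/w\ge-D/\sigma^2$,
$$\mathbb E\,\Delta v\le\delta D+D\sigma^{-2}\,\mathbb E(-\tilde v).$$
Now apply (3.2) and (3.3). $\square$

**Lemma 4.2.** *In either setting,*
$$\sum_ja_j\,\mathbb E\,\kappa(\mu_j)^2\le b(\rho),\qquad\mathbb E\,\kappa([F])^2\le b(\delta)+\sum_je_j\,\mathbb E\,\kappa(\mu_j)^2 .$$

*Proof.* Choose a $\rho\times\rho$ minor $f(P,z)$ of $P(z)$ that does not vanish identically on $\mathcal B\times\mathbb C^2$. Let $dz$ be the uniform probability measure on the unit sphere of $\mathbb C^2$, and put
$$u_\eta(P)=\int\log(|f(P,z)|^2+\eta)\,dz .$$
This function is smooth and plurisubharmonic. For almost every $z$, Lemma 4.1 applies to $f(\cdot,z)$ with $\delta=\rho$ and all $e_j=0$. Hence $\mathbb E\,\Delta u_\eta\le b(\rho)$.

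On $\Omega$ we have
$$f(P,z)=g(P,\mu,z)\prod_j(\alpha-\mu_j\beta)^{a_j},$$
where $g$ is holomorphic, being the result of division by a monic polynomial. By unitary invariance, $\int\log|\alpha-\mu_j\beta|^2dz$ equals $\log(1+|\mu_j|^2)$ plus a constant. Therefore, as $\eta\downarrow0$, the functions $u_\eta$ decrease to
$$\sum_ja_j\log(1+|\mu_j|^2)+\int\log|g|^2dz+\text{const}.$$
The middle term is plurisubharmonic and not identically $-\infty$, and the convergence holds in $L^1_{\rm loc}(\Omega)$. For every smooth $\phi:\Omega\to[0,1]$ of compact support, (2.2) now gives
$$\mathbb E\Big[\phi\sum_ja_j\kappa(\mu_j)^2\Big]\le\lim_{\eta\downarrow0}\mathbb E[\phi\,\Delta u_\eta]\le b(\rho).$$
Letting $\phi\uparrow1$ proves the first inequality.

The integrability hypothesis of Lemma 4.1 is now always satisfied. The nonnegative function in (4.1) tends to $\kappa([F])^2$ wherever $F\neq0$. Fatou's lemma gives the second inequality. $\square$

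Call a regular polynomial *nonderogatory* if each of its eigenvalues has a single Jordan block.

**Theorem 4.3.** *Let $\mathcal B\ne\{0\}$ be any bundle, with the Gaussian distribution of center $0$ and width $1$.*

(a) *We have $\sum_ja_j\,\mathbb E\,\kappa(\mu_j)^2\le\rho$.*

(b) *If $F$ has type $(\delta;e_1,\dots,e_p)$ and is homogeneous in $P$, then*
$$\mathbb E\,\kappa([F])^2\le\delta+\rho\max_j(e_j/a_j),$$
*where an empty maximum is zero. In particular,*
$$\mathbb E\,\kappa(\mathcal N_k)^2\le n(k+1),\qquad\mathbb E\,\kappa(\mathcal J_k(\mu_j))^2\le nk\Big(1+\frac{\rho(d+k-1)}{a_j}\Big).$$

(c) *If the members of $\mathcal B$ are regular and nonderogatory, then*
$$\mathbb E\,\kappa(\mu_j)^2=\frac n{p\,a_j},$$
*so equality holds in* (a).

*For the relative condition numbers $\|P\|\kappa$, all these means are multiplied by $D-1$.*

*Proof.* Parts (a) and (b) follow from Lemma 4.2. The last assertion holds because $\|P\|\kappa$ is invariant under scaling and $\mathbb E\|P\|^{-2}=1/(D-1)$.

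For (c), we combine a degree count with the coarea argument used in [1]. Let $\Theta([P])=[\det P]$ be the map from the projectivized regular polynomials to the space $\mathbb P^{nd}$ of binary forms of degree $nd$. It is onto, as diagonal polynomials show.

Each fiber of $\Theta$ is a finite union of projectivized orbits. By (2.1), the nonderogatory orbit has codimension $nd$, and the others have larger codimension. Every component of a fiber has codimension at most $nd$. Hence the nonderogatory points are dense in each fiber. Moreover, $\Theta$ is flat, being a map of smooth varieties whose fibers have the expected dimension.

The map $\Theta$ is a submersion at every nonderogatory $P$. Indeed, the map $L\mapsto[\det L]$ on pencils is a submersion at $\mathcal C_P$. To see this, reduce $\mathcal C_P$ by a change of variable and strict equivalence to $\lambda I-A$, with $A$ a companion matrix, and vary the coefficients of $A$. By Lemma 3.2, this map equals $\Theta([\varphi(L)])$ near $\mathcal C_P$.

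Singular pencils of order $nd$ have codimension $nd+1$ [22]. Thus the singular polynomials have codimension at least $nd+1$, and removing them does not change the Chow groups of $\mathbb P(\mathrm{POL})$ in codimension at most $nd$. Since $\Theta$ is given by forms of degree $n$, flat pull-back [15, §§1.7–1.8] yields
$$\deg\overline{\Theta^{-1}(Z)}=n^c\deg Z \tag{4.3}$$
for every irreducible $Z\subset\mathbb P^{nd}$ of codimension $c$. No multiplicities occur, because $\Theta$ is a submersion on a dense subset of each fiber.

Let $Z$ be the image of the map
$$\overline{\mathbb C}^p\to\mathbb P^{nd},\qquad\mu\mapsto\Big[\prod_i(z\wedge z_i)^{a_i}\Big].$$
Its codimension is $c=nd-p$. The map has multidegree $(a_1,\dots,a_p)$, so $\deg Z$ times the number of labellings is $p!\prod_ia_i$. If $\mu_j$ is held fixed, the image has codimension $c+1$, and the corresponding product is $(p-1)!\prod_{i\ne j}a_i$. By (4.3) and the equality case of (2.5), for almost every $\xi\in\overline{\mathbb C}$,
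$$\int_\Omega w=\pi^Dn^c\,p!\prod_ia_i,\qquad\int_{\Omega\cap\{\mu_j=\xi\}}w=\pi^{D-1}n^{c+1}(p-1)!\prod_{i\ne j}a_i .$$
The normal Jacobian of $\mu_j:\Omega\to\overline{\mathbb C}$ is $\kappa(\mu_j)^2$. By the coarea formula, $\int_\Omega\kappa(\mu_j)^2w$ is $\pi$ times the second integral. Dividing by the first proves (c). $\square$

The proof of (a) and (b) uses only that $\mathcal X$ is an irreducible variety, invariant under scaling, whose generic point lies in $\widehat{\mathcal B}$. Eigenvalues that are identically infinite have $\kappa=0$ and can be omitted. Thus both parts also hold on each irreducible component of the intersection of $\widehat{\mathcal B}$ with a complex linear space of polynomials, with the measure and the condition numbers of that component. This covers symmetric, skew-symmetric, $\top$-palindromic and $\top$-alternating polynomials.

**Theorem 4.4.** *Let $\mathcal B\ne\{0\}$ be any bundle, with the Gaussian distribution of center $Q\in\overline{\mathcal B}$, $\|Q\|\le1$, and width $0<\sigma\le1$. Every rational map $\psi$ of degree at most $\delta$ satisfies*
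$$\mathbb E\,\kappa(\psi)^2\le\frac{\nu^C\delta}{\sigma^2}\log\frac{2\delta}\sigma .$$
*In particular, $\mathbb E\,\kappa^2\le\nu^C\sigma^{-2}\log(2/\sigma)$ for the eigenvalues, for the staircase subspaces of $\mathcal C_P$, and for the spaces $\mathcal N_k$ and $\mathcal J_k(\mu_j)$ with $k\le\nu$.*

*Proof.* Lemma 4.2 bounds the mean by $b(\delta)+\delta\,b(\rho)$. The listed maps have degree at most $\nu^C$, by Section 2 and Lemma 3.1. $\square$

The power $\sigma^{-2}$ cannot be improved, as scaling with $Q=0$ shows. The theorem also has a deterministic consequence, in the spirit of approximate diagonalization [2].

**Corollary 4.5.** *Let $\mathcal B\neq\{0\}$, let $Q\in\overline{\mathcal B}$ with $\|Q\|\le1$, and let $0<\varepsilon\le1$. There is $P\in\mathcal B$ with $\|P-Q\|\le\varepsilon$ at which all the eigenvalues and subspaces listed in Theorem 4.4 have condition number at most $\nu^C\varepsilon^{-1}\sqrt{\log(2/\varepsilon)}$.*

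*Proof.* Take $\sigma=\varepsilon\nu^{-C}$. Combine (3.2) with Markov's inequality for the sum of the squared condition numbers, of which there are at most $\nu^C$. $\square$

### 4.2. Finite perturbations and the boundary of the bundle

The bound in Theorem 4.4 does not depend on the coefficients of $\psi$. We exploit this by applying it to maps that contain a small parameter. First we transfer it to perturbations of $\mathcal C_P$ that destroy the companion form.

We use two kinds of rational maps $\psi$ without poles on $\widehat{\mathcal L}$. The first depend only on $\mu$. The second take values in the subspaces of a sum of at most three copies of $\mathbb C^{n'}$ and $\mathbb C^{m'}$, and are equivariant under strict equivalence. In both cases, $\kappa(\psi)$ refers to $(P,\mu)\mapsto\psi(\mathcal C_P,\mu)$.

**Lemma 4.6.** *Let $(P,\mu)\in\Omega$, and let $(L(\tau),\mu(\tau))$ be a holomorphic curve in $\widehat{\mathcal L}$ through $(\mathcal C_P,\mu)$ at $\tau=0$. The speed of $\psi$ along this curve at $\tau=0$ is at most*
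$$\nu^C(1+\|P\|)(1+\kappa(\psi))\,\|\dot L(0)\| .$$

*Proof.* Write $L(\tau)=G(\tau)\,\mathcal C_{P(\tau)}H(\tau)^{-1}$ as in Lemma 3.2. The curve $(P(\tau),\mu(\tau))$ lies in $\widehat{\mathcal B}$, hence in $\Omega$ for small $\tau$. By equivariance, the speed is at most
$$\kappa(\psi)\|\dot P(0)\|+C\big(\|\dot G(0)\|+\|\dot H(0)\|\big).$$
Apply Lemma 3.2(a). $\square$

**Theorem 4.7.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal B$, $Q$ and $\sigma$ be as in Theorem 4.4, let $0<\theta\le1$, and put $K=(\nu/\sigma\theta)^{C_0}$. With probability at least $1-\theta$, the following statements hold.*

(a) *In a unitary staircase form of $\mathcal C_P$, all singular values of the pivots are at least $1/K$. Moreover, $\chi(\mu_i,\mu_j)\ge1/K$ for $0\le i<j\le p$.*

(b) *The connected component of $P$ in*
$$\mathcal W=\{P'\in\overline{\mathcal B}:\|P'-P\|<1/K\}$$
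*is contained in $\mathcal B$.*

(c) *Every $P'$ in this component has a labelling for which its eigenvalues, and the staircase subspaces of $\mathcal C_{P'}$, are within distance $K\|P'-P\|$ of the corresponding ones for $P$.*

*Proof.* By (3.2), we have $\|P\|\le\nu^C/\theta$ outside an event of probability $\theta/4$. We work on the set where this bound holds. At each point, use unitary bases in which $\mathcal C_P$ is a staircase pencil $T$. In Steps 1–3 we discard three more events, each of probability at most $\theta/4$.

**Step 1: the pivots.** Regard a pencil $L$ as the linear map $u\otimes z\mapsto L(z)u$. Each pivot has the same nonzero singular values as a map $S:E\to V/V'$ induced by $L$. For the two kinds of pivots, we take respectively
$$(E,V,V')=(U_i\otimes\mathbb C^2,\,V_i,\,V_{i-1}),\qquad(E,V,V')=(U_i\otimes z,\,V_{i-1},\,V_{i-2}),$$
where $z$ is the node. For $t>0$, put
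$$\mathcal G_t=\{(e,v)\in E\times V:\ Le-tv\in V'\}.$$
This subspace is equivariant. It is the orthogonal sum of $0\times V'$ and the graph of $S/t$, so its dimension is constant. By Lemma 3.1 it has degree at most $\nu^C$, independently of $t$.

Suppose that the pivot has a singular value $s\in[t,2t]$. Add a rank-one term to the corresponding block of $T$, so that $s$ becomes $s+\tau$ and the other singular values are unchanged. For small $\tau$, this gives a curve in $\widehat{\mathcal L}$ with $\|\dot L(0)\|=1$, fixed nodes and fixed staircase subspaces. Along it, $\mathcal G_t$ has speed
$$\frac t{s^2+t^2}\ge\frac1{5t}.$$
Lemma 4.6 forces $1+\kappa(\mathcal G_t)\ge\theta/(\nu^Ct)$. By Theorem 4.4 and Markov's inequality, this has probability at most $(\nu/\sigma\theta)^Ct^2$.

Sum over $t=t_0/2,t_0/4,\dots$ and over the at most $4\nu$ pivots. Since the pivots have full rank, all their singular values are at least $t_0=(\sigma\theta/\nu)^C$, outside an event of probability $\theta/4$.

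**Step 2: the nodes.** For $0\le i<j\le p$ and $0<t\le1/4$, put
$$\psi_t=[\,z_i\wedge z_j:t\,z_i\otimes z_j\,]\in\mathbb P^4 .$$
This map has degree at most $1$. If $c=\chi(\mu_i,\mu_j)$, the distance from $\psi_t$ to the hyperplane where the first coordinate vanishes is $\arctan(c/t)$.

In the diagonal blocks with node $\mu_j$, replace $z_j$ by $z_j+\tau z_j^\perp$, where $z_j,z_j^\perp$ are orthonormal. Then $\|\dot L(0)\|\le\|T\|$. For a suitable phase of $z_j^\perp$, the number $c$ changes at rate $\sqrt{1-c^2}$ for real $\tau$. If $c\in[t,2t]$, the speed of $\psi_t$ is therefore at least $1/(6t)$.

The argument of Step 1 shows that all these chordal distances are at least $(\sigma\theta/\nu)^C$, outside an event of probability $\theta/4$. This proves (a).

**Step 3: the staircase equations.** Let $\xi=(X,Y,\tau_1,\dots,\tau_p)$, where the square matrices $X,Y$ are strictly block lower triangular. The subspaces $(I+Y)U_i$ and $(I+X)^{-1}V_i$, together with the nodes $z_j+\tau_jz_j^\perp$, define a chart on the manifold of flags and eigenvalues.

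Let $\Psi(L,\xi)$ list the blocks of $(I+X)L(I+Y)$ below the diagonal, and the values of its diagonal blocks at the new nodes. Thus $\Psi(L,\xi)=0$ says that $(I+X)L(I+Y)$ is a staircase pencil with these nodes. The map $\Psi$ is linear in $L$. Let $J$ be the derivative of $\Psi(T,\cdot)$ at $0$. For $\|\xi\|\le1$,
$$\|\Psi(L,\xi)\|\le C\|L\|,\qquad\|\Psi(T,\xi)-J\xi\|\le C\|T\|\|\xi\|^2. \tag{4.4}$$

Let $s$ be the minimum of $\|J\xi\|$ on the unit sphere, attained at $\xi_0$. The map $\Psi(\cdot,0)$ has an isometric right inverse $\iota$. For small $\tau$, solve
$$\Psi(T+\iota x(\tau),\tau\xi_0)=0$$
for $x(\tau)$. Then $x(0)=0$ and $\dot x(0)=-J\xi_0$. The pivots keep full rank, so $L(\tau)=T+\iota x(\tau)$ defines a curve in $\widehat{\mathcal L}$ with $\|\dot L(0)\|=s$. Its flags and eigenvalues have coordinates $\tau\xi_0$.

The squared speeds of the $U_i$, $V_i$ and $\mu_j$ along this curve add up to at least $\|\xi_0\|^2=1$. Lemma 4.6, Theorem 4.4 and Markov's inequality give $s\ge(\sigma\theta/\nu)^C$, outside an event of probability $\theta/4$.

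Choose $K_1=(\nu/\sigma\theta)^C$ so that $\|T\|\le K_1$ and all lower bounds obtained so far are at least $1/K_1$. If $\Psi(L,\xi)=0$ and $\|\xi\|\le1$, then (4.4) gives
$$K_1^{-1}\|\xi\|\le C\|L-T\|+CK_1\|\xi\|^2 .$$
Hence there is an absolute constant $C_1\ge1$ such that
$$\Psi(L,\xi)=0,\quad\|\xi\|<\frac1{C_1K_1^2}\qquad\Longrightarrow\qquad\|\xi\|\le C_1K_1\|L-T\| . \tag{4.5}$$

**Step 4: continuation.** Take $K$ to be a sufficiently large fixed power of $K_1$. Let $\mathcal W'$ be the set of $P'\in\mathcal W$ for which some $\xi$ satisfies
$$\Psi(\mathcal C_{P'},\xi)=0,\qquad\|\xi\|\le C_1K_1\|P'-P\| .$$
Here $\mathcal C_{P'}$ is written in the chosen bases, so $\|\mathcal C_{P'}-T\|=\|P'-P\|$. The set $\mathcal W'$ contains $P$ and is closed in $\mathcal W$.

For $P'\in\mathcal W'$, the staircase pencil $(I+X)\mathcal C_{P'}(I+Y)$ and its nodes differ from those of $T$ by at most $CK_1^2/K$. By Steps 1 and 2, its pivots have full rank, and its eigenvalue nodes are finite and distinct. Thus $P'\in\mathcal B$. Its flags and labelling $\mu'$ have coordinates $\xi$, which gives the estimate in (c). Also $\|\xi\|<1/(C_1K_1^2)$.

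It remains to show that $\mathcal W'$ is open in $\mathcal W$. Otherwise there is a sequence $P_k\in\mathcal W\setminus\mathcal W'$ converging to some $P'\in\mathcal W'$. Since $\mathcal B$ is open in its closure, we may assume that $P_k\in\mathcal B$. Choose labellings of the $P_k$, and pass to a subsequence along which they converge to some $\mu^*$.

Every $\rho\times\rho$ minor of $P'(z)$ is divisible by $\prod_j(z\wedge z_j^*)^{a_j}$. The greatest common divisor of these minors has degree $\sum_ja_j$ and has $p$ distinct roots. Hence the $\mu_j^*$ are precisely the distinct eigenvalues of $P'$.

By (2.3) and semicontinuity of kernel dimensions, each partial sum of $W(\mu_j^*)$ is at least the corresponding partial sum of $W^{(j)}$. Adding over $j$ gives equality, because $P'\in\mathcal B$. So $\mu^*$ is a labelling of $P'$, and after permuting labels we may assume that $\mu^*=\mu'$.

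By Lemma 3.1, the coordinates $\xi_k$ of the flags and eigenvalues of $\mathcal C_{P_k}$ converge to $\xi$. For large $k$, (4.5) then gives $P_k\in\mathcal W'$, a contradiction. Therefore $\mathcal W'$ contains the connected component of $P$, which proves (b) and (c). $\square$

**Example 1.** Five of the bundles of $2\times2$ quadratic polynomials listed in [7] are regular and nonderogatory. Theorem 4.3 gives their mean square relative condition numbers exactly.

| Bundle in [7] | Multiplicities $a_j$ | $D$ | Mean square relative condition numbers |
|---|---|---|---|
| $P_1$ | $1,1,1,1$ | $12$ | $11/2$ for each eigenvalue |
| $P_2$ | $2,1,1$ | $11$ | $10/3,\ 20/3,\ 20/3$ |
| $P_3$ | $3,1$ | $10$ | $3,\ 9$ |
| $P_4$ | $2,2$ | $10$ | $9/2,\ 9/2$ |
| $P_9$ | $4$ | $9$ | $4$ |

For $n\times n$ pencils with a single Jordan block of size $n$, we have $D=2n^2-n+1$. By (4.3), the closure of this bundle has degree $n^n$. Nevertheless, the mean square relative condition number of the eigenvalue is only $2n^2-n$. For a simple eigenvalue of a generic pencil it is $2n^2-1$. Within its bundle, the most defective eigenvalue is thus on average no worse conditioned than a generic simple one.

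## 5. Conclusions and open questions

In every nonzero bundle of complex matrix polynomials, the eigenvalues and staircase subspaces have polynomially bounded mean square condition numbers under perturbations within the bundle. This holds for Gaussian inputs centered at the origin and, with a factor $\sigma^{-2}\log(2/\sigma)$, for Gaussians of width $\sigma\le1$ centered anywhere in the unit ball of the closure. With high probability, linear error bounds extend to the connected component of the input in a neighborhood of inverse polynomial radius.

Three questions remain open.

- Is the ambient distance from a typical member of a bundle to its boundary also at least inverse polynomial? Theorem 4.7 does not exclude other components of $\mathcal W$. A positive answer would be a step towards identifying the bundle from noisy data.
- Can the factor $\log(2/\sigma)$ be removed, and what are the best exponents of $\nu$? We have not tried to optimize them.
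- What happens for real and Hermitian polynomials? Our proofs use plurisubharmonicity and do not apply to them. For complex linear structures we obtained the centered bounds, but not the smoothed ones.
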